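\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\RP}{\mathbb{RP}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Tracking Through Folds Can Need Almost One Parameter per Output: Lower Bounds for Homotopy-Continuation Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homotopy-continuation control repairs a corank-one singularity with one extra parameter, provided that the augmented Jacobian keeps full rank along the trajectory. We show that guaranteeing this proviso can cost almost one parameter per output. For every $m\ge2$ we construct a velocity-controlled plant with $m$ outputs and only Whitney folds, together with a compact family of references. Consider any finite-dimensional feedback that conserves $m$ smooth constraints and tracks these references during an initial singularity-free phase. If it has fewer than $\max(2,\lceil m/2\rceil)$ internal states, then on some reference its state or the inverse of its augmented Jacobian becomes unbounded in finite time. For $m=2^j+2$, $j\ge4$, the threshold rises to $m-6$. The constraints may be nonlinear and may involve derivatives of the reference. The feedback may be discontinuous, in which case solutions are those of its convexification. Damped least squares, which has $m$ states, never fails in this way. The plant behind the second bound is built from an exotic sphere. For an explicit corank-one dynamic plant, and homotopies that use only the current value of the reference, we also find the exact price of each missing parameter: with $p\le m$ parameters and control bound $M$, the best worst-case locking and output error has order $M^{-1/\nu}$, where $\nu$ is the least integer with $\binom{p+\nu}{p}>m$.
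\end{abstract}

\medskip
\noindent\textbf{Keywords:} decoupling singularity; homotopy continuation; augmented Jacobian; controller order; damped least squares; Whitney fold; differential inclusions; Borsuk--Ulam theorem; projected embedding; Hopf invariant.

\section{Introduction}

Borisevich \cite{Bor} tracks through singularities of a decoupling matrix $\Lambda$ by adjoining a continuation parameter and inverting the augmented matrix $A=[\Lambda\mid b]$. The guarantee of bounded crossing in that paper assumes that $A$ has full row rank along the trajectory (its assumption (A2)). The paper also proves that $p$ suitable columns repair a rank drop of corank $p$ at a point. This suggests that a well-designed homotopy with a few parameters could make the assumption unnecessary, at least when all singularities are folds. One design certainly does so: the choice $A=[\Lambda\mid-\eta I]$, with as many parameters as outputs, is damped least squares.

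This paper shows that in the worst case there is little room between the two. The reason is global. A controller with $p$ parameters moves on a $p$-dimensional solution set for each value of the reference. Its flow is injective, so it must keep different branches of the inverse kinematics apart inside that set. The branches can be interlaced so that nearly $m$ dimensions are needed to do this.

\paragraph{Contributions.}
\begin{enumerate}
\item A lower bound on controller order (Theorem~\ref{thm:main}). On a kinematic plant with only folds, a constraint-conserving feedback that tracks in the regular region and never breaks down needs at least $\max(2,\lceil m/2\rceil)$ states. It needs at least $m-6$ when $m=2^j+2$, $j\ge4$. Since $m$ states suffice, the bound is exact for $m=2$, sharp up to a factor two for all $m$, and sharp up to an additive constant for infinitely many $m$.
\item The geometric example behind the bound (Proposition~\ref{prop:exotic}). For $m=2^j+2$, $j\ge4$, there is an immersed $m$-ball in $\R^m$ that does not lift to an embedding in $\R^m\times\R^{m-7}$. Every immersed ball lifts to $\R^m\times\R^m$ as a graph.
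\item A sharp accuracy law for an explicit minimum-phase plant of corank one (Theorem~\ref{thm:law}). Here the homotopy may use only the current value of the reference, but the controller may have arbitrary memory and preview. One parameter gives error of order $M^{-1/m}$, and order $M^{-1}$ requires $m$ parameters.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} defines the controllers. Section~\ref{sec:example} shows the obstruction in the plane. Sections~\ref{sec:background} and~\ref{sec:balls} construct it in higher dimensions, and Section~\ref{sec:breakdown} turns it into a closed-loop statement. Section~\ref{sec:dynamic}, which is independent of the others, treats the dynamic plant. Sections~\ref{sec:future} and~\ref{sec:conclusion} list open problems and conclude.

\section{Related work}\label{sec:related}

\paragraph{Continuation and damping.} For a single root-finding problem, one parameter and a random anchor give a regular path with probability one \cite{CMY}. The time-driven construction and the pointwise repair criterion are due to \cite{Bor}, where the only lower bound on the number of parameters is the corank. Damped least squares is due to Nakamura and Hanafusa \cite{NH} and Wampler \cite{Wam}. Our results do not contradict the crossing theorem of \cite{Bor}. They bound the cost of removing its hypothesis.

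\paragraph{Topological obstructions in kinematics.} Obstructions to singularity-free kinematic maps and to cyclic tracking algorithms are classical; see Baker and Wampler \cite{BW} and the survey \cite{Pav}. They come from the topology of the joint space and the workspace. Here both spaces are $\R^m$, and tracking need be neither exact nor cyclic.

\paragraph{Lifting maps to embeddings.} A map that becomes an embedding after $k$ coordinates are added is called a $k$-prem. Melikhov \cite{Mel17} proved that for generic fold maps in the metastable range the only obstruction lies in the double point set; see also \cite{AM}. For $k=1$, obstructions given by paths that permute a fibre go back to Siek{\l}ucki, Po\'enaru and Giller (see \cite{Gor}), and Section~\ref{sec:example} is an instance. The closest examples needing many coordinates are Skopenkov's maps $S^d\times[0,1]\to\RP^d\times[0,1]\to\R^{d+1}$, which exist for $d=1,3,7$; see \cite{Mel03}. That paper also transfers an obstruction to a sphere by precomposing with a map of degree one, as we do. The exotic $16$-sphere was used as an obstruction in embedding theory in \cite{HLS}. We have not found an earlier family of immersed balls needing $m-O(1)$ coordinates, or an application of this theory to controller order.

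\section{Problem setup and continuation controllers}\label{sec:setup}

Until Section~\ref{sec:dynamic} the plant is
\begin{equation}\label{eq:plant}
\dot x=u,\qquad y=f(x),\qquad x(0)=0,
\end{equation}
where $f:\R^m\to\R^m$ is smooth and $f(0)=0$. References $y^*:[0,2]\to\R^m$ are smooth and vanish near $t=0$.

\begin{definition}[Continuation controller]\label{def:controller}
A \emph{continuation controller of order $p\ge1$} has an internal state $e\in\R^p$. Write $c=(x,e)$, and let $r=(r_0,\dots,r_{\ell+1})$ stand for the reference and its first $\ell+1$ derivatives, where $\ell\ge0$ is arbitrary. The controller consists of the following data.
\begin{enumerate}
\item[(i)] A smooth homotopy $H(c,t,r)\in\R^m$ that does not depend on $r_{\ell+1}$. Along a trajectory $\dot H=A\dot c+B$, where $A=\partial_cH$ and $B=\partial_tH+\sum_{i\le\ell}(\partial_{r_i}H)r_{i+1}$. The \emph{regular set} is
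\[
Z=\{z=(c,t,r):H=0,\ \rank A=m\},
\]
and on it we put $A^\dagger=A^T(AA^T)^{-1}$.
\item[(ii)] A \emph{law}: an upper semicontinuous map assigning to each $z\in Z$ a nonempty compact convex set $K(z)\subset\{v:Av+B=0\}$.
\item[(iii)] An initial value $c_0=(0,e_0)$ with $(c_0,0,0)\in Z$.
\end{enumerate}
A \emph{run} is a locally absolutely continuous curve $c$, defined on a subinterval of $[0,2]$ containing $0$, with $c(0)=c_0$, $z(t)=(c(t),t,r(t))\in Z$, and $\dot c\in K(z(t))$ almost everywhere.
\end{definition}

Any locally bounded feedback $\dot c=V(z)$ with $AV+B=0$ defines a law: let $K(z)$ be the convex hull of the limit values of $V$ at $z$. The controller of \cite{Bor} is the case $p=1$ and $H=f(x)-y^*-e\,(f(x(0))-y^*)$, with any gain and either orientation. Its multi-parameter versions are also covered. An extra integrator counts as one more component of $e$. The whole controller may be designed with full knowledge of the plant and of the family of references.

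\begin{definition}[Tracking and breakdown]\label{def:breakdown}
Fix a family of references and $\varepsilon>0$. A controller \emph{$\varepsilon$-tracks on $[0,1]$} if every run, for every reference in the family, satisfies $|f(x(t))-y^*(t)|<\varepsilon$ at all times $t\le1$ where it is defined. A run on $[0,T)$, $T\le2$, \emph{breaks down} if $|c|+\|A^\dagger\|$ is unbounded along it. Equivalently, $z(t)$ stays in no compact subset of $Z$.
\end{definition}

\begin{remark}[One column repairs all folds pointwise]\label{rem:column}
Put $b=\adj(Df)^T\,\nabla\det Df$. At a corank-one point, $\adj(Df)$ is a nonzero multiple of $vw^T$, where $v$ and $w$ are the right and left null vectors. Hence $b$ is a nonzero multiple of $(v^T\nabla\det Df)\,w$, which is nonzero at a fold. So if $f$ has only folds, $[Df\mid b]$ has full rank everywhere. The lower bounds of Theorem~\ref{thm:main} cannot be seen from the pointwise criterion.
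\end{remark}

\section{Motivating example}\label{sec:example}

Let $\Ball$ be the closed unit ball of $\R^m$. An \emph{immersed ball} is a smooth map $g$ from a neighbourhood of $\Ball$ to $\R^m$ with invertible derivative.

\begin{definition}[Inseparability]
An immersed ball $g$ is \emph{$q$-inseparable} if, for every stably parallelizable $q$-manifold $Q$ without boundary and every continuous $\theta:\Ball\to Q$, there are $\xi\ne\xi'$ in $\Ball$ with $g(\xi)=g(\xi')$ and $\theta(\xi)=\theta(\xi')$.
\end{definition}

The property passes to smaller $q$, by multiplying $Q$ by a Euclidean space. It passes to larger $m$, by multiplying $g$ by an identity map. Later $Q$ will be the solution set of the homotopy and $\theta$ the end point of a run.

\begin{proposition}[Exchanging two sheets]\label{prop:plane}
There is a $1$-inseparable immersed ball in $\R^2$.
\end{proposition}

\begin{proof}
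Take a disc $D\subset\R^2$ with centre $o$, and attach three disjoint petals $P_1,P_2,P_3$ along arcs of its boundary. Let $R_i\subset P_i$ be a thin band along the outer rim of $P_i$, with both ends on $\partial D$. Let $a_i$ be a loop at $o$ that enters $R_i$ at its first end and leaves it at its second.

Take four copies $D_0,\dots,D_3$ of $D$, with centres $o_0,\dots,o_3$. For $i=1,2,3$, glue a copy of $R_i$ to $D_0$ by its first end and to $D_i$ by its second. Also glue to $D_i$ full copies of the two petals $P_j$, $j\ne i$. The pieces are discs glued along disjoint arcs in the pattern of a tree. After rounding corners, their union is a disc $\Ball$, and the natural map $g:\Ball\to\R^2$ is an immersion.

The loop $a_i$ lifts to a path from $o_0$ to $o_i$, and to a closed loop at $o_j$ for $j\notin\{0,i\}$. Reading from left to right, the loop $a_1^{-1}a_3\,a_2^{-1}a_1\,a_3^{-1}a_2$ therefore has two lifts $\gamma,\gamma'$, whose pair of positions moves as
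\[
(o_1,o_2)\to(o_3,o_2)\to(o_3,o_1)\to(o_2,o_1).
\]
Distinct lifts of a path never meet. A map $\theta$ from $\Ball$ to a $1$-manifold lifts to $\tilde\theta:\Ball\to\R$. The difference $\tilde\theta\gamma-\tilde\theta\gamma'$ takes opposite values at the two ends of the loop, so it vanishes somewhere.
\end{proof}

\section{Background: immersions and double points}\label{sec:background}

We use five published results, (B1)--(B5). Write $\pi_d^s$ for the $d$-th stable homotopy group of spheres, viewed as the bordism group of stably framed closed $d$-manifolds.

\paragraph{(B1) Smale--Hirsch \cite{Sm,Hi}.} In positive codimension, every bundle monomorphism between tangent bundles is homotopic through monomorphisms to the differential of an immersion. Two immersions whose differentials are homotopic in this sense are regularly homotopic. In particular, all immersions $S^k\to\R^m$ with $m\ge2k+1$ are regularly homotopic. Also, a stably framed closed $d$-manifold immerses in $\R^{d+2}$ with a normal framing that induces the given stable framing. Finally, if $d+1<m$, a regular homotopy of the boundary of an immersed $(d+1)$-disc in $\R^m$ extends over the disc.

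\paragraph{(B2) Conner--Floyd \cite[\S33]{CF}.} A null-homotopic map from $S^k$ to a smooth $k$-manifold takes equal values at some pair of antipodal points.

\paragraph{(B3) Kervaire--Milnor \cite{KM}.} If $d>4$ is divisible by $4$, every element of $\pi_d^s$ is represented by a framed homotopy sphere.

\paragraph{(B4) Mahowald \cite{Mah77}.} For $d=2^j$, $j\ge4$, there is an element $\eta_j\in\pi_d^s$ detected by $h_1h_j$ in the Adams spectral sequence. It does not desuspend to $S^{d-3}$.

The last assertion is well known, and can be checked in the lambda algebra \cite[\S3.3]{Rav}. The stem $d$ contains no class of filtration $0$ or $1$, on any sphere. A desuspension to $S^{d-3}$ would therefore give a cycle representing $h_1h_j$ in which every admissible monomial has first index less than $d-3$. The only two representatives are $\lambda_{d-1}\lambda_1$ and $\lambda_{d-1}\lambda_1+\partial\lambda_{d+1}$. The second contains $\lambda_{d-3}\lambda_3$, because $\partial\lambda_{d+1}=\sum_{i\ge1}\binom{d+1-i}{i}\lambda_{d+1-i}\lambda_{i-1}$ and $\binom{d-3}{4}$ is odd.

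\paragraph{The double point class.} Let $\Sigma$ be a stably framed closed $d$-manifold, and put $\tau(s,s',v)=(s',s,-v)$ on $\Sigma\times\Sigma\times\R^l$. Let $U$ be a $\tau$-invariant open set disjoint from $\{s=s'\}$. Let $\psi:U\to\R^{d+n+l}$ be continuous and odd, meaning $\psi\tau=-\psi$, and suppose its zero set is compact. After a small odd perturbation, $N=\psi^{-1}(0)/\tau$ is a closed $(d-n)$-manifold. Let $L$ be the line bundle of its double cover. The differential of $\psi$ and the framing of $\Sigma$ give a stable isomorphism
\[
TN\oplus(d+n+l)L\ \cong\ \R^d\oplus(d+l)L .
\]
Thus the stable normal bundle of $N$ is identified with $nL$, and the Pontryagin--Thom construction gives a class
\[
[\psi]\in\pi_d^s(\RP^\infty/\RP^{n-1}).
\]
The class is zero if $\psi$ has no zeros. It does not change when an odd variable $v$ is appended to both the domain and the value. By transversality, it does not change under an odd homotopy $\psi_t$ defined on an invariant open subset of $\{s\ne s'\}\times[0,1]$, provided the total zero set is compact.

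\paragraph{(B5) James, Toda and Koschorke--Sanderson.} Let $d<2n-2$. Let $\alpha\in\pi_d^s$ be represented by an immersion $i:\Sigma\to\R^{d+n}$ with framed normal bundle, and put $\psi(s,s')=i(s)-i(s')$ for $s\ne s'$. If $[\psi]=0$, then $\alpha$ desuspends to $S^n$. Indeed, the sequence
\[
\pi_{d+n}(S^n)\longrightarrow\pi_d^s\longrightarrow\pi_d^s(\RP^\infty/\RP^{n-1})
\]
is exact in this range \cite[Ch.~I, Thm.~I]{Mah67}, and its second map is the double point class \cite{KS77,KS78}.

\section{Inseparable balls in higher dimensions}\label{sec:balls}

Regard $S^d\subset\R^{d+1}\subset\R^m$ as a subset of $\Ball$.

\begin{lemma}[Filling a sphere]\label{lem:fill}
Let $1\le d\le m-2$. An immersion $S^d\to\R^m$ that is regularly homotopic to the inclusion is the restriction of an immersed ball.
\end{lemma}

\begin{proof}
By (B1) it extends to an immersion $\varphi$ of a $(d+1)$-disc, which we enlarge slightly. The normal bundle of the disc has a frame $n_1,\dots,n_{m-d-1}$. For small $\delta>0$, the map $g(x,v)=\varphi(x)+\delta\sum_iv_in_i(x)$ has invertible derivative near $\Ball$.
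\end{proof}

\begin{proposition}[Half the dimension]\label{prop:half}
For $m\ge3$ there is a $\lfloor(m-1)/2\rfloor$-inseparable immersed ball in $\R^m$.
\end{proposition}

\begin{proof}
Put $k=\lfloor(m-1)/2\rfloor$. Compose the double cover $S^k\to\RP^k$ with an immersion $\RP^k\to\R^m$, which exists by Whitney's theorem. By (B1) and Lemma~\ref{lem:fill}, the composite extends to an immersed ball $g$, and $g(\xi)=g(-\xi)$ on $S^k$. The restriction to $S^k$ of any $\theta:\Ball\to Q$ is null-homotopic, so (B2) applies.
\end{proof}

To get close to $m$ we use the double points of an immersed exotic sphere. The exotic sphere does not lie in $\Ball$. However, the standard sphere maps to a thickening of it by a homotopy equivalence, and that is enough to carry the double point class.

\begin{proposition}[Almost the full dimension]\label{prop:exotic}
For $m=2^j+2$, $j\ge4$, there is an $(m-7)$-inseparable immersed ball in $\R^m$.
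\end{proposition}

\begin{proof}
Put $d=2^j$, $q=d-5$ and $n=d-3$. Then $m+q=d+n$ and $d<2n-2$.

\emph{Step 1: the ball.} By (B3), represent $\eta_j$ by a framed homotopy sphere $\Sigma$. By (B1), choose an immersion $i:\Sigma\to\R^m$ whose normal framing induces this framing. Thicken it to a local diffeomorphism $F:\Sigma\times\R^2\to\R^m$ with $F(s,0)=i(s)$. The differential of $F$ trivializes $T(\Sigma\times\R^2)$.

Cover a homotopy equivalence $S^d\to\Sigma\times\R^2$ by the bundle monomorphism which, in this trivialization, is the differential of the inclusion $S^d\subset\R^m$. By (B1) this monomorphism is homotopic to $DG$ for an immersion $G:S^d\to\Sigma\times\R^2$, and $G$ is again a homotopy equivalence. The differential of $FG$ is homotopic through monomorphisms to that of the inclusion. By (B1) and Lemma~\ref{lem:fill}, $FG$ extends to an immersed ball $g$.

\emph{Step 2: a homotopy of equations.} Let $Q$ be a stably parallelizable $q$-manifold and let $\theta:\Ball\to Q$ be continuous. For large $l$, $Q$ embeds in $\R^{q+l}$ with trivial normal bundle. Let $E:Q\times\R^l\to\R^{q+l}$ be a tubular embedding.

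Since $G$ is a homotopy equivalence, there are a map $h:\Sigma\to S^d$ and a homotopy $G_t:\Sigma\to\Sigma\times\R^2$ with $G_0(s)=(s,0)$ and $G_1=Gh$. Since $\Ball$ is contractible, there is a homotopy $\theta_t:\Sigma\to Q$ from a constant $o$ to $\theta h$. On the open set $\{(s,s',v,t):G_t(s)\ne G_t(s')\}$ define the odd map
\[
\psi_t(s,s',v)=\Bigl(FG_t(s)-FG_t(s'),\ E(\theta_t(s),v)-E(\theta_t(s'),-v)\Bigr)\in\R^{d+n+l}.
\]
As $E$ is injective, the zeros are given by
\begin{equation}\label{eq:zeros}
v=0,\qquad\theta_t(s)=\theta_t(s'),\qquad FG_t(s)=FG_t(s'),\qquad G_t(s)\ne G_t(s').
\end{equation}
As $F$ is locally injective, the set of pairs of distinct points with the same $F$-image is closed in $(\Sigma\times\R^2)^2$. So \eqref{eq:zeros} defines a closed subset of $\Sigma\times\Sigma\times\{0\}\times[0,1]$, which is compact. Hence $[\psi_1]=[\psi_0]$.

\emph{Step 3: the class is nonzero.} We have $\psi_0=\bigl(i(s)-i(s'),\,E(o,v)-E(o,-v)\bigr)$ on $\{s\ne s'\}$. Replace the second entry by $(E(o,\sigma v)-E(o,-\sigma v))/\sigma$ and let $\sigma\to0$. This deforms it to a linear injection $\R^l\to\R^{q+l}$, which can be deformed through injections to $v\mapsto(0,v)$. The zero set stays fixed throughout. Therefore $[\psi_0]$ is the double point class of the framed immersion $(i,0):\Sigma\to\R^{m+q}=\R^{d+n}$, which represents $\eta_j$. By (B4) and (B5), $[\psi_0]\ne0$.

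It follows that $\psi_1$ has a zero $(s,s',0)$. By \eqref{eq:zeros}, the points $\xi=h(s)$ and $\xi'=h(s')$ are distinct, and they satisfy $g(\xi)=g(\xi')$ and $\theta(\xi)=\theta(\xi')$.
\end{proof}

For $m\ge2$, let $q(m)$ be the largest of $1$, $\lfloor(m-1)/2\rfloor$, and the numbers $2^j-5$ with $j\ge4$ and $2^j+2\le m$. The three propositions give the following.

\begin{corollary}\label{cor:ball}
For every $m\ge2$ there is a $q(m)$-inseparable immersed ball in $\R^m$.
\end{corollary}

\section{Breakdown of the closed loop}\label{sec:breakdown}

We first complete the ball to a plant. The construction is the zigzag device from the theory of folded maps \cite[\S2.1.3]{Gro}.

\begin{lemma}[Completion by folds]\label{lem:folds}
Let $g$ be an immersed ball with $g(0)=0$ and $Dg(0)=I$. There is a smooth $f:\R^m\to\R^m$ that equals $g$ near $\Ball$ and equals the identity outside a larger ball. Its singular set is a finite union of concentric spheres, all of whose points are Whitney folds.
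\end{lemma}

\begin{proof}
Choose $1<R_1<R$ such that $Dg$ is invertible for $|x|\le R$. Put $g_s(x)=g(sx)/s$ for $0<s\le1$, and let $g_0$ be the identity. This family is smooth in $(s,x)$, and $Dg_s$ is invertible for $|x|\le R$. Let $C\ge1$ bound $|(Dg_s)^{-1}\partial_sg_s|$ there.

Choose $R_2>R$ and a smooth function $\rho$ with $\rho(a)=a$ for $a\le R_1$ and for large $a$. Require that on $[R_1,R_2]$ it takes values in $[1,R]$ and has total variation greater than $4C$. Require also that its critical points are finite in number, nondegenerate, and contained in $(R_1,R_2)$. Because the variation is large, there is a smooth $s(a)\in[0,1]$ that equals $1$ for $a\le R_1$, equals $0$ for $a\ge R_2$, is constant near the critical points of $\rho$, and satisfies $|s'|\le|\rho'|/(2C)$. For $|\omega|=1$ set
\[
f(a\omega)=g_{s(a)}\bigl(\rho(a)\,\omega\bigr).
\]
The matrix $(Dg_s)^{-1}Df$ maps $\omega^\perp$ onto itself. It sends $\omega$ to $\rho'\omega+s'(Dg_s)^{-1}\partial_sg_s$, whose component along $\omega$ has size at least $|\rho'|/2$. So $f$ is regular wherever $\rho'\ne0$. Near a critical radius, $f$ is the fold $a\omega\mapsto\rho(a)\omega$ followed by a local diffeomorphism.
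\end{proof}

Take $g$ from Corollary~\ref{cor:ball}, normalize it by an affine map of the target, and let $f$ be its completion. The map $f$ has degree one, so every output value is attainable. Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. For $\xi\in\Ball$ define
\begin{equation}\label{eq:refs}
y_\xi(t)=\begin{cases}f(\chi(t)\,\xi),&0\le t\le1,\\ (1-\chi(t-1))\,f(\xi),&1\le t\le2.\end{cases}
\end{equation}
On $[0,1]$, feedback linearization tracks $y_\xi$ exactly and meets no singularity. On $[1,2]$, the reference returns to $0$ along a segment and depends on $\xi$ only through $f(\xi)$.

The next lemma removes discontinuities of the law. It is needed because sliding motions, such as the reflection of \cite{Bor}, can merge trajectories.

\begin{lemma}[Smoothing the law]\label{lem:smooth}
Suppose that a controller $\varepsilon$-tracks the family \eqref{eq:refs} on $[0,1]$ and that none of its runs breaks down. Then there is a smooth feedback $V$, defined near $Z$ and satisfying $AV+B=0$, with the following property. For every $\xi\in\Ball$, the solution of $\dot c=V(c,t,r_\xi(t))$, $c(0)=c_0$, exists in $Z$ on $[0,2]$ and has output error less than $\varepsilon$ on $[0,1]$.
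\end{lemma}

\begin{proof}
For each $n$, take a smooth partition of unity $(\phi_i)$ on a neighbourhood of $Z$ in $\{\rank A=m\}$, with $\phi_i$ supported within distance $1/n$ of a point $z_i\in Z$. Choose $v_i\in K(z_i)$ and put
\[
W_n=\sum_i\phi_iv_i,\qquad V_n=W_n-A^\dagger(AW_n+B).
\]
Then $V_n$ is smooth and conserves $H$. If $z_n\to z$ in $Z$, upper semicontinuity and convexity give $\operatorname{dist}(W_n(z_n),K(z))\to0$. Since $Av+B=0$ on $K(z)$, the same holds for $V_n$. In particular the $V_n$ are uniformly bounded on each compact subset of $Z$ for large $n$. By the convergence theorem for differential inclusions \cite[\S1.4]{AC}, uniform limits of their solutions within such a subset are runs.

Suppose that every $V_n$ fails for some $\xi_n$, and let $z_n(t)$ be the corresponding maximal solution in $[0,2]$. We may assume $\xi_n\to\xi$. Exhaust $Z$ by compact sets $C_k\subset\operatorname{int}C_{k+1}$, with the initial point in $\operatorname{int}C_1$.

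If infinitely many $z_n$ stay in one $C_k$, they exist on $[0,2]$, so each has error at least $\varepsilon$ somewhere on $[0,1]$. By the Arzel\`a--Ascoli theorem, a subsequence converges to a run for $y_\xi$ with the same defect. This contradicts $\varepsilon$-tracking.

Otherwise, for each $k$, all but finitely many $z_n$ reach $\partial C_k$. Stop them at the first such time. Pass to a diagonal subsequence along which the stopping times and the stopped curves converge for every $k$. The limits fit together to a run for $y_\xi$ that meets every $\partial C_k$. This run breaks down, again a contradiction.
\end{proof}

\begin{theorem}[Order needed to avoid breakdown]\label{thm:main}
Let $m\ge2$. For the plant \eqref{eq:plant} with the fold map $f$ above and the references \eqref{eq:refs}, there is an $\varepsilon>0$ such that:
\begin{enumerate}
\item[1.] (Lower bound.) Every continuation controller of order $p\le q(m)$ that $\varepsilon$-tracks on $[0,1]$ has a run that breaks down. A controller that $\varepsilon$-tracks without breakdown therefore has order at least $\max(2,\lceil m/2\rceil)$, and at least $m-6$ if $m=2^j+2$ with $j\ge4$.
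\item[2.] (Upper bound.) Damped least squares with small damping is a continuation controller of order $m$ that $\varepsilon$-tracks on $[0,1]$ and never breaks down.
\end{enumerate}
\end{theorem}

\begin{proof}
By compactness there is a $\delta>0$ such that $f$ is regular and injective on every closed ball of radius $2\delta$ centred in $\Ball$. Put
\[
\varepsilon=\min\{|f(x)-f(\xi)|:\xi\in\Ball,\ |x-\xi|=\delta\}>0 .
\]
A trajectory that starts at $0$ and follows $y_\xi$ with error less than $\varepsilon$ can never be at distance exactly $\delta$ from $\chi(t)\xi$. Thus
\begin{equation}\label{eq:near}
|x(t)-\chi(t)\xi|<\delta
\end{equation}
for as long as $t\le1$ and the error has stayed below $\varepsilon$.

\emph{Item 1.} Suppose that no run breaks down, and let $c_\xi$ be the solutions given by Lemma~\ref{lem:smooth}. All references vanish near $t=2$, so every $c_\xi(2)$ lies in
\[
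Q=\{c:(c,2,0)\in Z\}.
\]
This is a $p$-dimensional submanifold of $\R^{m+p}$. The rows of $A$ frame its normal bundle, so it is stably parallelizable. The map $\theta(\xi)=c_\xi(2)$ is continuous, by continuous dependence on parameters. Inseparability gives $\xi\ne\xi'$ with $f(\xi)=f(\xi')$ and $c_\xi(2)=c_{\xi'}(2)$.

On $[1,2]$ the references $y_\xi$ and $y_{\xi'}$ coincide, so $c_\xi$ and $c_{\xi'}$ solve the same smooth differential equation. Backward uniqueness gives $c_\xi(1)=c_{\xi'}(1)$. By \eqref{eq:near}, the common plant state is within $\delta$ of both $\xi$ and $\xi'$. Then $|\xi-\xi'|<2\delta$, which contradicts the choice of $\delta$.

\emph{Item 2.} Take $H=f(x)-y^*-\eta e$, $e_0=0$ and $\dot c=A^\dagger\dot y^*$, where $A=[Df\mid-\eta I]$. The first $m$ components of this flow are the damped least-squares law. Since $\|A^\dagger\|\le1/\eta$ everywhere, no run breaks down. The output error is $\eta e$, and
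\[
\eta\dot e=-\eta^2(Df\,Df^T+\eta^2I)^{-1}\dot y^* .
\]
While \eqref{eq:near} holds, the right side is $O(\eta^2)$, uniformly in $\xi$. So for small $\eta$ the error cannot reach $\varepsilon$ on $[0,1]$.
\end{proof}

\begin{remark}[Scope]
The theorem produces at least one bad reference; we do not claim an open set of them. The order counts all controller states, so laws with hysteresis or a stored history are not covered. No accuracy is required after $t=1$. Some is required before, since a controller that stands still never breaks down.
\end{remark}

\section{A control-affine plant: the price of each parameter}\label{sec:dynamic}

We now allow the controller arbitrary memory and preview, and restrict the homotopy instead. Let $m\ge2$, let $X$ range over symmetric $m\times m$ matrices, and consider
\begin{equation}\label{eq:dyn}
\dot y=\Lambda(X)\,u,\qquad\dot X=-X,\qquad\Lambda(X)=(1+\tr X^2)\,I-2X^2 .
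\end{equation}
The internal dynamics is exponentially stable. If $s_1\ge\dots\ge s_m\ge0$ are the eigenvalues of $X^2$, those of $\Lambda$ are $1+\sum_js_j-2s_i$. They are at least $1$ for $i\ge2$, so the corank never exceeds one.

An \emph{experiment} consists of an initial state $y(0)=0$, $X(0)=2ww^T$ with $|w|=1$, and a $C^1$ reference on $[0,1]$ with $y^*(0)=0$ and $|\dot y^*|\le1$. Along it, $\Lambda$ is a multiple of the identity on $w^\perp$, with factor at least $1$, and
\[
\Lambda w=\lambda(t)\,w,\qquad\lambda(t)=1-\exp(-2(t-t_*)),\qquad t_*=\ln2 .
\]
There is exactly one singular instant, and the zero of $\lambda$ is simple.

\begin{definition}[Static homotopy and its cost]
A \emph{static homotopy with $p$ parameters} is a smooth map $H(y,X,e,t,y^*)\in\R^m$, with $e\in\R^p$, that equals $y-y^*$ when $e=0$. Its cost is
\[
J_H(M)=\sup_{\text{experiments}}\ \inf_{u,e}\ \max_{0\le t\le1}\bigl(|e|+|y-y^*|\bigr).
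\]
The infimum is over measurable $u$ with $|u|\le M$ and continuous $e$ with $e(0)=0$ such that $H=0$ along the trajectory. It is $+\infty$ if there are no such pairs.
\end{definition}

Dependence on the initial state is included, since $X(0)=\exp(t)X(t)$. Here $e$ plays the role of the locking error of \cite{Bor}. The lower bound below uses the coefficient count familiar from the polynomial ham-sandwich theorem.

\begin{theorem}[Accuracy against the number of parameters]\label{thm:law}
Consider the plant \eqref{eq:dyn}. Let $1\le p\le m$, and let $\nu$ be the least integer with $\binom{p+\nu}{p}>m$. The following hold for all large $M$, with positive constants $c,C$ that depend on $H$ but not on $M$.
\begin{enumerate}
\item[1.] (Lower bound.) Every static homotopy with $p$ parameters has $J_H(M)\ge c\,M^{-1/\nu}$.
\item[2.] (Affine homotopies.) If $p<m$ and $H=y-y^*-\sum_{i=1}^pe_i\,b_i(X,t,y^*)$, then $J_H(M)\ge c$.
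\item[3.] (Upper bound.) Let $\gamma(e)$ list $m$ distinct nonconstant monomials of degree at most $\nu$, including $e_1,\dots,e_p$. Then $H=y-y^*-\gamma(e)$ has $J_H(M)\le C\,M^{-1/\nu}$, and a causal controller achieves this bound.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Items 1 and 2.} Apply the implicit function theorem, uniformly over the compact range of $(X,t,y^*)$. It gives $\varepsilon_0>0$ and a smooth $\gamma$, vanishing at $e=0$, such that $H=0$ and $|e|+|y-y^*|\le\varepsilon_0$ imply $y-y^*=\gamma(e,X,t,y^*)$. Consider the functions on $S^{m-1}$
\[
w\longmapsto w^T\partial_e^\alpha\gamma(0,ww^T,t_*,0),\qquad1\le|\alpha|\le\nu-1 .
\]
They are continuous and odd, and there are $\binom{p+\nu-1}{p}-1\le m-1$ of them. By the Borsuk--Ulam theorem they have a common zero $w$.

Use this $w$, and an admissible reference that equals $(t-t_*)w$ near $t_*$. Put $\delta=1/(6M)$. Since $X(t_*)=ww^T$, Taylor's formula gives
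\begin{equation}\label{eq:taylor}
|w^T\gamma(e,X(t),t,y^*(t))|\le C\bigl(|e|^\nu+\delta|e|\bigr)\qquad\text{for }|t-t_*|\le\delta,\ |e|\le\varepsilon_0 .
\end{equation}
On the same interval $|\lambda|\le3\delta$, so
\[
\frac{d}{dt}\,w^T(y-y^*)=\lambda\,w^Tu-1\le-\frac12 .
\]
Hence $w^T(y-y^*)$ falls by at least $\delta$ across the interval. If a trajectory has cost $J\le\varepsilon_0$, then \eqref{eq:taylor} gives $\delta\le2C(J^\nu+\delta J)$. So either $J>\min(\varepsilon_0,1/(4C))$ or $J^\nu\ge\delta/(4C)$. This proves item~1.

For item~2, choose $w$ to be a common zero of the $p\le m-1$ odd functions $w^Tb_i(ww^T,t_*,0)$. The term $|e|^\nu$ is then absent from \eqref{eq:taylor}, and only the first alternative remains.

\emph{Item 3.} There are $\binom{p+\nu}{p}-1\ge m$ monomials to choose from. Put $P=w^T\gamma$ and $\Gamma(\rho)=\max_{|e|\le\rho}|\nabla P|$. The coefficient vector of $P$ is the unit vector $w$, and $P(0)=0$. Equivalence of norms on polynomials of degree at most $\nu$, together with scaling, gives constants independent of $w$ such that, for $\rho\le1$,
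\[
\rho\,\Gamma(\rho)\ge c\rho^\nu,\qquad\max_{|e|\le2\rho}\bigl(|\nabla P|+\rho\|D^2P\|\bigr)\le C_0\,\Gamma(\rho).
\]
Put $\kappa=1/(2C_0)\le1$. Given a small $\delta>0$, use continuity to choose $\rho\le C\delta^{1/\nu}$ with $\rho\,\Gamma(\rho)=4\delta/\kappa$, and write $\Gamma=\Gamma(\rho)$. Choose $\bar e$ with $|\bar e|\le\rho$ and $|\nabla P(\bar e)|=\Gamma$, and put $v=\nabla P(\bar e)/\Gamma$. For $|\sigma|\le\kappa\rho$, the function $\sigma\mapsto P(\bar e+\sigma v)$ has derivative at least $\Gamma/2$. It therefore takes every value within $\kappa\rho\Gamma/2=2\delta$ of $P(\bar e)$.

Keep $e=0$ for $|t-t_*|\ge2\delta$. On $[t_*-2\delta,t_*-\delta]$, move $e$ linearly to $\bar e$. On the middle interval $[t_*-\delta,t_*+\delta]$, take $e=\bar e+\sigma(t)v$, where $\sigma(t)$ is determined by
\[
P(e)=P(\bar e)-w^T\bigl(y^*(t)-y^*(t_*-\delta)\bigr).
\]
On $[t_*+\delta,t_*+2\delta]$, move $e$ linearly back to $0$. Set $y=y^*+\gamma(e)$.

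Throughout, $|e|\le2\rho$ and $|\dot e|\le C\rho/\delta$; on the middle interval the latter follows from $|\dot\sigma|\le2/\Gamma$. Hence $|\dot y|\le C/\delta$. On the middle interval $w^T\dot y=0$, so no control along $w$ is needed. Elsewhere $|\lambda|\ge\delta$ and $|w^T\dot y|\le1+C\rho\Gamma/\delta\le C$. So $\dot y=\Lambda u$ has a solution with $|u|\le C_1/\delta$, where $C_1$ is independent of $\delta$ and of the experiment. Take $\delta=C_1/M$. The cost is $O(\rho)=O(M^{-1/\nu})$. The construction uses only the initial state and the reference up to the current time.
\end{proof}

\begin{remark}[Output error alone]
Suppose that the homotopy directions are independent, that is, $\partial_eH$ has rank $p$ wherever $e=0$ and $y=y^*$. Then $|e|$ and $|y-y^*|$ are comparable on $\{H=0\}$ while both are small. By continuity from $e(0)=0$, items 1 and 2 then hold for the output error alone. The homotopy of item~3 has independent directions.
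\end{remark}

\section{Future directions}\label{sec:future}

In dimensions far from a power of two, Theorem~\ref{thm:main} leaves a gap of up to a factor two. Apart from the choice of $\eta_j$, the proof of Proposition~\ref{prop:exotic} applies to any stable class that is represented by a homotopy sphere and fails to desuspend in the metastable range. Further progress is thus tied to spheres of origin in other stems. Two control questions also remain. One is whether breakdown can be forced on an open set of references. The other is how much discrete memory is needed to replace the missing continuous states.

\section{Conclusion}\label{sec:conclusion}

The corank tells how many columns repair a decoupling matrix at one point. It does not bound the number of parameters that a continuation controller needs in order to work for all references. For kinematic plants with only folds, and finite-dimensional feedback that tracks in the regular region, this number can be at least $m/2$ in every dimension and at least $m-6$ in infinitely many, against $m$ for damped least squares. For the dynamic plant \eqref{eq:dyn} and static homotopies, the optimal error exponent is exactly $1/\nu$, and it reaches $1$ only when $p=m$.

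\end{document}
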